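# Maximum Distance versus Minimum Utility in Facility Location with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider randomized mechanisms that locate one facility on an interval, are strategy proof in expectation, and receive a prediction of the optimal location. Walsh (2025) evaluated such mechanisms by both the maximum distance and the minimum utility, and found that the two objectives favoured different mechanisms. We prove that this conflict is unavoidable and measure it exactly. For every achievable consistency and robustness for the maximum distance, with robustness at most 2, we determine the best robustness for the minimum utility and, separately, the best consistency.

In particular, the optimal distance guarantee $(1+\delta,2-\delta)$ forces a utility robustness of at least $1/\delta$. Relaxing it to $(1+\delta,2)$ lowers the optimum to $(1+\sqrt{1+1/\delta})/2$ for $0<\delta\le 1/3$. Without predictions, the optimal utility ratio of $4/3$ is compatible with a distance ratio of $(9-2\sqrt2)/4\approx1.543$, and with no smaller one. Some of our mechanisms may locate the facility beyond the extreme agents.

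## 1 Introduction

A prediction can help a mechanism make a better decision without giving agents a reason to lie. Since the prediction may be wrong, a mechanism is judged by two numbers. Its consistency is its approximation ratio when the prediction is correct, and its robustness is its ratio for arbitrary predictions.

Our starting point is the work of Walsh [2025], who argues that egalitarian mechanisms for facility location should be judged on both the maximum distance and the minimum utility. He compares two randomized mechanisms, LrmP and LrmtP. The first is better for distance and the second is better for utility. This leaves open whether some third mechanism has the strengths of both.

We determine **exactly what a guarantee on distance costs in utility**. Let

$$\Phi(a,\eta)=\begin{cases}(\sqrt{a+\eta}-\sqrt\eta)^2&\text{if }0\le3\eta\le a,\\ (a-\eta)/2&\text{if }3\eta\ge a.\end{cases}$$

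Take $n\ge2$ agents on $[0,1]$, and $0\le\delta\le a\le1$ with $\delta+a\ge1$. Consider all mechanisms that are strategy proof in expectation, and are $(1+\delta)$-consistent and $(1+a)$-robust for the maximum distance. We prove that their best robustness and their best consistency for the minimum utility are, respectively,

$$\frac1{1-\max\{1/4,\ \Phi(a,\delta+a-1)\}}\qquad\text{and}\qquad\frac1{1-\Phi(a,2a-1)}.$$

This has three consequences.

1. The utility robustness $1/\delta$ of LrmP **cannot be improved** without weakening its distance guarantee. Its utility consistency can be, for every $0<\delta<1/2$.
2. **A small concession on distance buys a large gain in utility.** With distance guarantee $(1.01,1.99)$, the best utility robustness is 100. With $(1.01,2)$, it is below 5.53.
3. The optimal utility ratio of $4/3$, previously obtained with a distance ratio of 2, **needs a distance ratio of only about 1.543**.

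## 2 Related work

Procaccia and Tennenholtz [2013] showed that the best ratio for the maximum distance on the line is 2 for deterministic mechanisms and $3/2$ for randomized ones. Agrawal *et al.* [2022] gave a deterministic mechanism that is 1-consistent and 2-robust. Balkanski *et al.* [2024] proved that $(1+\delta,2-\delta)$ is the optimal randomized trade-off. Later work with predictions includes Chan *et al.* [2025] on the maximum distance and Aziz *et al.* [2025] on the envy ratio. Han *et al.* [2023] study the simultaneous approximation of several distance objectives.

The closest work is by Walsh [2024; 2025], who analyses mechanisms for both of our objectives and shows that $4/3$ is the best randomized ratio for the minimum utility. The lower bounds collected in [Walsh, 2025] treat each objective separately. We know of no earlier lower bound linking the two for randomized mechanisms.

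Our proofs borrow several ideas. The deviation in which an agent makes their own location optimal is due to Procaccia and Tennenholtz, and is also used by Balkanski *et al.* We join two such deviations by integrating local incentive constraints, in the manner of Myerson [1981]. Describing a lottery by its expected distance function is standard in one dimensional potential theory [Chacon, 1977]. Gomes *et al.* [2026] deter misreports by locating the facility outside the convex hull of the agents, using additional dimensions. We do so within the interval.

## 3 Formal background

There are $n\ge2$ agents on $[0,1]$. A mechanism maps their reports and a prediction $\pi\in[0,1]$ to a random location $Y\in[0,1]$. An agent at $z$ has utility $1-|Y-z|$. A mechanism is *strategy proof* iff, for every prediction, no agent can reduce their expected distance by misreporting.

We write $x$ and $y$ for the smallest and largest reports, $m=(x+y)/2$ and $r=(y-x)/2$. Note that $r\le m\le1-r$. The prediction is *correct* iff $\pi=m$. The maximum distance is $r+|Y-m|$, so both objectives are governed by the *error* $e=\mathbb E|Y-m|$:

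- the expected maximum distance is within a factor $1+a$ of optimal iff $e\le ar$;
- the expected minimum utility is within a factor $1/(1-b)$ of optimal iff $e\le b(1-r)$.

Consistency requires such a bound when $\pi=m$, and robustness requires it always. We read $1/0$ as unbounded.

A *$(\delta,a)$-mechanism* is a strategy proof mechanism that is $(1+\delta)$-consistent and $(1+a)$-robust for the maximum distance. We put

$$\varepsilon=\delta+a-1,\qquad q=a-\delta.$$

The pair $(\delta,a)$ is *admissible* iff $0\le\delta\le a\le1$ and $\varepsilon\ge0$. No mechanism has $\varepsilon<0$, as we recall in Section 4. The bound $a\le1$ is met by every mechanism that keeps the facility in $[x,y]$.

We use three known strategy proof mechanisms.

- MinMaxP [Agrawal *et al.*, 2022] returns the point of $[x,y]$ nearest to $\pi$. It is a $(0,1)$-mechanism.
- Lrm [Procaccia and Tennenholtz, 2013] returns $x,m,y$ with probabilities $\frac14,\frac12,\frac14$. Its error is $r/2$.
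- LrmP [Balkanski *et al.*, 2024] runs Lrm with probability $2\delta$ and MinMaxP otherwise. It is a $(\delta,1-\delta)$-mechanism.

In general, mixing mechanisms with fixed probabilities preserves strategy proofness and averages their errors.

Finally, we have

$$\Phi(a,\eta)=\sup_{s\ge1}\frac{as-\eta s^2}{1+s},\tag{1}$$

since the fraction equals $a+2\eta-\eta(1+s)-(a+\eta)/(1+s)$. Hence $\Phi$ is homogeneous of degree one, and $\Phi(a,\eta)\ge(a-\eta)/2$. If $0<3\eta\le a$, the supremum is attained at the number $\sigma\ge1$ with $\eta(\sigma^2+2\sigma)=a$, and equals $\eta\sigma^2$.

## 4 Lower bounds

Our lower bounds assume neither anonymity nor Pareto efficiency. They rest on an inequality showing that, under a distance guarantee, **a small error on a short profile forces a large error on a long one**. Let $e(u,v)$ be the error when agent 1 reports $u$ and all other agents report $v$.

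**Theorem 1.** *Fix a prediction and a strategy proof mechanism with $e\le ar$ on every profile. For $s\ge1$ and $t=1/(1+2s)$,*

$$e(t,1)+s^2e(0,2t)\ \ge\ t\,\bigl(as+(1-a)s^2\bigr).$$

*Proof.* Let $h_{u,v}(z)=\mathbb E|Y-z|$ on the profile $(u,v)$. This function is convex and 1-Lipschitz. Agents who share a location cannot gain by misreporting together, as we see by changing their reports one at a time [Lu *et al.*, 2010]. Hence $V(L)=h_{t,t+L}(t+L)$ satisfies

$$V(L')\le h_{t,t+L}(t+L')\qquad\text{for all }L,L'\in[0,1-t].\tag{2}$$

In particular, $V$ is 1-Lipschitz.

We first bound $V$ at two points. On the profile $(t,2t)$, agent 1 could report 0, so $h_{t,2t}(t)\le h_{0,2t}(t)=e(0,2t)$. The triangle inequality gives $V(t)\ge t-e(0,2t)$. Also, $t+st$ is the midpoint of $[t,1]$, so (2) gives $V(st)\le e(t,1)$.

We now connect these points. We have $h_{t,t+L}(t+L/2)=e(t,t+L)\le aL/2$. For $0<d\le L/2$, convexity and (2) therefore give

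$$V(L-d)\le(1-2d/L)\,V(L)+ad.$$

Thus $V'(L)\ge2V(L)/L-a$ almost everywhere. The function $W(L)=(V(L)-aL)/L^2$ is Lipschitz on $[t,st]$, and

$$W'(L)=\frac{V'(L)+a-2V(L)/L}{L^2}\ge0$$

almost everywhere. Hence $V(st)-ast\ge s^2(V(t)-at)$. Substituting the two bounds on $V$ proves the claim. ∎

With $s=1$, we obtain

$$e(1/3,1)+e(0,2/3)\ge1/3.\tag{3}$$

For $\pi=1/3$, this recovers the bound $\delta+a\ge1$ of Balkanski *et al.* It also recovers Walsh's bound of $4/3$ for the minimum utility. The new bounds come from larger $s$.

**Theorem 2.** *If a $(\delta,a)$-mechanism is $1/(1-b)$-robust and $1/(1-c)$-consistent for the minimum utility, then*

$$b\ge\max\{1/4,\Phi(a,\varepsilon)\}\qquad\text{and}\qquad c\ge\Phi(a,2a-1).$$

*Proof.* Both profiles in (3) have $1-r=2/3$, so $b\ge1/4$.

Fix $s\ge1$ and $t=1/(1+2s)$. The profile $(t,1)$ has $1-r=(1+s)t$. If $\pi=t$, the prediction is correct on $(0,2t)$, so $e(0,2t)\le\delta t$. Theorem 1 gives $b(1+s)\ge as-\varepsilon s^2$.

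If instead $\pi=(1+t)/2$, the prediction is correct on $(t,1)$, and $e(0,2t)\le at$. Theorem 1 gives $c(1+s)\ge as-(2a-1)s^2$. Now apply (1). ∎

## 5 Building mechanisms from curves

To match these bounds, we **design the expected distances first and recover the lottery from them**. For each reported interval we specify two curves. The curve $A$ gives the expected distance of the rightmost agent, and $B$ that of the leftmost.

**Theorem 3.** *For each $I=[x,y]\subseteq[0,1]$, let $A_I,B_I:[0,1]\to[0,\infty)$ be convex and 1-Lipschitz, with $A_I$ nondecreasing and $B_I$ nonincreasing. Suppose that the following hold for all $I=[x,y]$, $J=[x',y']$ and $z$.*

- *(P1) $A_I(z)\le A_J(z)$ if $x'\le x$ and $y$ lies weakly between $z$ and $y'$. Likewise, $B_I(z)\le B_J(z)$ if $y'\ge y$ and $x$ lies weakly between $z$ and $x'$.*
- *(P2) $A_I(x)\le B_I(x)$ and $B_I(y)\le A_I(y)$.*
- *(P3) $A_I(y)+B_I(x)\ge y-x$.*
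- *(P4) $A_I(1)+B_I(0)\le1$.*

*Then, for every $n\ge2$, some anonymous strategy proof mechanism has error $\max\{A_I(m),B_I(m)\}$ whenever the reports span $I$.*

*Proof.* Let $\mu=\max\{y-A_I(y),B_I(0)\}$. By (P3), (P4) and the Lipschitz property,

$$y-A_I(y)\le\mu\le x+B_I(x),\qquad B_I(0)\le\mu\le1-A_I(1).$$

Put $h_I(z)=\max\{A_I(z),B_I(z),|z-\mu|\}$. The first pair of inequalities shows that $h_I=\max\{A_I,B_I\}$ on $I$. By (P2) and monotonicity, $A_I(0)\le B_I(0)$ and $B_I(1)\le A_I(1)$. The second pair thus gives $h_I(0)=\mu$ and $h_I(1)=1-\mu$.

As $h_I$ is convex and 1-Lipschitz, its right derivative $h_I'$ defines a lottery on $[0,1]$ by

$$\Pr[Y\le z]=\tfrac12\bigl(1+h_I'(z)\bigr),\qquad0\le z<1.$$

The functions $\mathbb E|Y-z|$ and $h_I(z)$ have the same right derivative. For each of them, the values at 0 and 1 sum to 1. They are therefore equal. The mechanism returns this lottery, and its error is as claimed.

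Suppose an agent at $z$ changes the interval from $I$ to $J$ by misreporting. There are three cases. In the first, $z\in J$. Then $I\subseteq J$, and (P1) gives $h_I(z)\le h_J(z)$. In the second, $z>y'$. Then $y=z$ and $x'\le x$, so (P2) and (P1) give $h_I(z)=A_I(z)\le A_J(z)\le h_J(z)$. The third case, $z<x'$, is symmetric. ∎

If (P3) is strict, the facility is sometimes outside $[x,y]$, though it is always in $[0,1]$.

The proof of Theorem 1 is tight when $V$ is a parabola, so we build our curves from tangents to parabolas. Fix $0<3\eta\le a\le1$, the number $\sigma$ defined after (1), and a *horizon* $\omega\in(0,1]$. For an *anchor* $t\in(0,1]$ and $y\in[0,1]$, define the line

$$G_{t,y}(z)=\begin{cases}(a-\eta)(z-t)&\text{if }\min\{y,\omega\}\le2t,\\ (a-2\eta s)(z-t)+\eta s^2t&\text{otherwise,}\end{cases}$$

where $s=\min\{\sigma,\ \min\{y,\omega\}/t-1\}$. In the second case we call the line *active*, and then

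$$s\ge1,\qquad(1+s)t\le\min\{y,\omega\},\qquad3\eta s\le\eta(s^2+2s)\le a.\tag{4}$$

All these lines have slopes in $[0,1]$. We write $D_{t,y}(z)=G_{t,y}(z)-(a-\eta)(z-t)$, which is zero for an inactive line.

**Lemma 1.** *(i) As a function of $y$, $G_{t,y}(z)$ is nonincreasing on $[0,z]$ and nondecreasing on $[z,1]$. In particular, $D_{t,y}(z)\le0$ for $y\le z$.*

*(ii) If $[x,y]$ has $x\le t$ and $m\le\omega$, then $G_{t,y}(m)\le\min\{ar,\ \Phi(a,\eta)\,m\}$.*

*Proof.* (i) If $\omega\le2t$, nothing depends on $y$. Otherwise put $\zeta=z/t-1$. For $y>2t$ we have $D_{t,y}(z)=\eta t\,((s-\zeta)^2+\zeta-\zeta^2)$. Here $s$ equals $y/t-1$ up to some point and is constant afterwards, which gives the stated monotonicity on $y>2t$. As $y$ passes $2t$, the value jumps by $\eta(2t-z)$, which has the required sign.

(ii) If the line is inactive, then $m\le2t$. So $m-t\le\min\{r,m/2\}$, and both bounds follow. If it is active, then $m\le(t+y)/2$ and $y-t\ge st$, so

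$$G_{t,y}(m)\le(a-2\eta s)\frac{y-t}2+\eta s^2t\le a\,\frac{y-t}2\le ar.\tag{5}$$

If $s=\sigma$, then $G_{t,y}(z)=\Phi(a,\eta)z$ for all $z$. If $s<\sigma$, then $m\le(1+s)t$. The inequality $G_{t,y}(z)\le\Phi(a,\eta)z$ holds at $z=0$ by (4) and at $z=(1+s)t$ by (1), so it holds at $m$. ∎

Two of our three mechanisms share the following **anchored construction**. Let $(\delta,a)$ be admissible, and suppose that

$$0<3\eta\le a\le3/4,\qquad1-a+\eta\ge1/2,\qquad\omega\le2/3.\tag{6}$$

Give each anchor $t$ a slope $\theta_t\in[1-a,\delta]$, and put

$$C_t(z)=\theta_t(z-t)+q\,(z-\max\{t,\pi\})^+,\qquad w_t=(1+t)/2.$$

Each anchor contributes one curve.

- An anchor $t\ge1/3$ is *capped*. Its curve is $\max\{C_t(z),\ C_t(w_t)+z-w_t\}$.
- An anchor $t<1/3$ is either *straight*, with curve $C_t$, or *bent*, with curve $C_t+D_{t,y}$.

Every curve is convex with slopes in $[0,1]$. For bent curves this uses $1-a+\eta-2\eta s\ge1/2-2a/3\ge0$. Let $A_I$ be the supremum of 0 and the curves of all anchors $t\ge x$. The slopes, the horizon and the set of bent anchors may depend on $\pi$, but not on the reports.

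We define $B_I$ by reflection: $B_I(z)$ is the value of $A_{[1-y,1-x]}(1-z)$ under the prediction $1-\pi$. We mark reflected objects with a bar. Thus $B_I$ uses anchors $u\le y$, with

$$\bar C_u(z)=\bar\theta_u(u-z)+q\,(\min\{u,\pi\}-z)^+.$$

The reflected anchors $u\le2/3$ are capped, so their curves are at least $\bar C_u(u/2)+u/2-z$.

For $t\ge x$ we have $m\le w_t$, so capping does not affect the value at $m$. Also $m-t\le r$, so

$$C_t(m)\le ar,\qquad\text{and}\qquad C_t(m)\le\delta r\ \text{ if }m=\pi.\tag{7}$$

Call $[x,y]$ *inner* iff $x<y\le\min\{2x,(1+x)/2\}$. This notion is invariant under reflection.

**Lemma 2.** *If $\theta_x+\bar\theta_y\ge1-q$ for every inner interval $[x,y]$, then the anchored construction satisfies (P1), (P2) and (P3).*

*Proof.* Decreasing $x$ only adds anchors to $A_I$, so (P1) follows from Lemma 1(i) and reflection.

For (P2), it suffices by symmetry to show $A_I(x)\le B_I(x)$. The curve of an anchor $t\ge x$ is no larger at $x$ than at $t$. Its value at $t$ is 0 unless it is bent and active, when it is $\eta s^2t$. In that case $u=(1+s)t\le\min\{y,2/3\}$ is a capped anchor of $B_I$. Since $\bar\theta_u\ge1/4$ and $\eta s\le1/4$,

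$$B_I(x)\ge B_I(t)\ge\frac u8+\frac u2-t=\frac{(5s-3)t}8\ge\frac{st}4\ge\eta s^2t.$$

For (P3), we may assume $x<y$. Every inner interval satisfies

$$C_x(y)+\bar C_y(x)=(\theta_x+\bar\theta_y+q)(y-x)\ge y-x.\tag{8}$$

If $I$ is inner, neither anchor in (8) is active, and (P3) follows. Otherwise there are three cases.

In the first, $y\le2/3$. Then $x<y/2$ and $[y/2,y]$ is inner. We have $A_I(y)\ge C_{y/2}(y)$ and $B_I(x)\ge\bar C_y(y/2)+y/2-x$, so (8) for $[y/2,y]$ gives (P3). The second case, $x\ge1/3$, is symmetric.

In the third, $I$ contains the inner interval $[1/3,2/3]$. Then $A_I(y)\ge C_{1/3}(2/3)+y-2/3$ and $B_I(x)\ge\bar C_{2/3}(1/3)+1/3-x$. Again (8) gives (P3). ∎

## 6 Optimal robustness

We give one mechanism for $\delta\ge1/2$ and another for $a=1$, and then mix them.

Let $(\delta,a)$ be admissible with $\delta\ge1/2$ and $0<3\varepsilon\le a$. Then $2a+3\delta\le3$, so $a\le3/4$ and $q\le1/4$. The **BentLrm** mechanism uses the anchored construction with $\eta=\varepsilon$ and $\omega=2/3$, which satisfy (6). Let $\tau_t$ be the slope that would make $C_t(w_t)=w_t/4$:

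$$\tau_t=\frac{w_t/4-q\,(w_t-\max\{t,\pi\})^+}{w_t-t}\quad(t<1),\qquad\tau_1=\infty.$$

We set $\theta_t=\operatorname{median}(1-a,\tau_t,\delta)$, and bend $t$ iff $\tau_t<1-a$. For $t\ge1/3$ we have $\tau_t\ge1/2-q\ge1-a$, so only anchors below $1/3$ are bent.

**Theorem 4.** *For admissible $(\delta,a)$ with $\delta\ge1/2$ and $0<3\varepsilon\le a$, BentLrm is a $(\delta,a)$-mechanism with $e\le\max\{1/4,\Phi(a,\varepsilon)\}(1-r)$ on every input. If $\delta=a$, it ignores the prediction.*

*Proof.* We first check the hypothesis of Lemma 2. Let $[x,y]$ be inner. If either $\theta_x$ or $\bar\theta_y$ equals $\delta$, their sum is at least $\delta+1-a=1-q$.

Otherwise $\theta_x\ge\tau_x$ and $\bar\theta_y\ge\bar\tau_y$. Let $p$ be the point of $[x,y]$ nearest to $\pi$. Since $y/2\le x$ and $y\le w_x$,

$$\tau_x\ge\frac{1+x}{4(1-x)}-q+\frac{2q(p-x)}{1-x},\qquad\bar\tau_y\ge\frac{2-y}{4y}-q+\frac{2q(y-p)}y.$$

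By reflection, assume $y\le1-x$. Then

$$\begin{aligned}\tau_x+\bar\tau_y+q&\ge\frac{1+x}{4(1-x)}+\frac{2-y}{4y}-q\,\frac{1+x-2y}{1-x}\\&\ge\frac14\left(\frac{2y}{1-x}+\frac{2-y}y\right)\ge\frac14\left(\frac{4y}{2-y}+\frac{2-y}y\right)\ge1.\end{aligned}$$

The second step uses $q\le1/4$ and $2y\le1+x$. The third uses $x\ge y/2$, and the last is the AM–GM inequality.

For (P4), we show that every curve is at most $1/2$ at $z=1$. Reflection then gives $B_I(0)\le1/2$. An anchor that is not bent has $C_t(w_t)\le(1+t)/8$. If it is capped, its value at 1 is at most $(1+t)/8+(1-t)/2\le1/2$, as $t\ge1/3$. If it is straight, its slopes are at most $3/4$, so its value is at most $(1+t)/8+3(1-t)/8\le1/2$. A bent anchor has $\theta_t+q=1-\delta$, so by Lemma 1(i) its value is at most $C_t(1)\le1-\delta\le1/2$.

Theorem 3 now applies. It remains to bound the curve of each anchor $t\ge x$ at $m$.

If $t$ is not bent, (7) gives the distance bounds. Also $C_t(0)\le0$ and $C_t(w_t)\le w_t/4$, so $C_t(m)\le m/4$ by convexity.

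If $t$ is bent, its curve is

$$G_{t,y}(z)-q(z-t)+q\,(z-\max\{t,\pi\})^+.$$

If $m<t$, then $y<2t$ and the value at $m$ is $C_t(m)\le0$. If $m\ge t$, the value is at most $G_{t,y}(m)$. As $m\le w_t\le\omega$, Lemma 1(ii) bounds this by $\min\{ar,\Phi(a,\varepsilon)m\}$. Now suppose $m=\pi$. An inactive curve is covered by (7). An active curve has value $(\delta-2\varepsilon s)(m-t)+\varepsilon s^2t$, where $\delta-2\varepsilon s\ge0$. The calculation (5), with $\delta$ in place of $a$, bounds this by $\delta r$.

Since $m\le1-r$, the value $A_I(m)$ meets all three error bounds. By reflection, so does $B_I(m)$. Finally, $\pi$ appears only in terms multiplied by $q$. ∎

Next let $a=1$ and $0<\delta\le1/3$. We define the **BentMinMax** mechanism for $\pi\le1/2$, and reflect it otherwise. Take the lines $G_{t,y}$ with $\eta=\delta$ and $\omega=1$, and let $b=\Phi(1,\delta)\ge1/3$. For $0<t\le y$,

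$$G_{t,y}(y)=g(t,y):=\begin{cases}by&\text{if }t\le y/(1+\sigma),\\ (y-t)-\delta(y-t)^2/t&\text{if }y/(1+\sigma)\le t\le y/2,\\ (1-\delta)(y-t)&\text{if }t\ge y/2.\end{cases}$$

Put $g(0,y)=by$. Let $A_I$ be the supremum of 0 and the lines $G_{t,y}$ with $t\ge\max\{x,\pi\}$. Let

$$B_I(z)=y-z-g\bigl(\min\{y,\max\{z,\pi\}\},\,y\bigr)\quad\text{for }z\le y,$$

and $B_I(z)=0$ for $z>y$.

**Theorem 5.** *For $0<\delta\le1/3$, BentMinMax is a $(\delta,1)$-mechanism with $e\le\Phi(1,\delta)(1-r)$ on every input.*

*Proof.* The function $g$ is continuous. Its derivative in $t$ on the three pieces is $0$, then $-1+\delta(s^2+2s)$ with $s=y/t-1$, then $-1+\delta$. So $g$ is concave in $t$, with slopes in $[-1,0]$. Its slopes in $y$ lie in $[0,1]$. It follows that $B_I$ is convex, nonnegative, nonincreasing and 1-Lipschitz. Moreover, $B_I(z)$ is independent of $x$ and nondecreasing in $y$. With Lemma 1(i), this gives (P1).

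As $g$ is nonincreasing in $t$, we have $A_I(y)+B_I(x)=y-x$. This gives (P3), and (P4) follows by the Lipschitz property.

For (P2), note that $B_I(y)=0$. An inactive line of $A_I$ is at most 0 at $x$, and an active line is at most $\delta s^2t$. In the active case, put $u=(1+s)t\le y$. Since $t\ge\pi$,

$$B_I(x)\ge B_I(t)\ge B_{[t,u]}(t)=st-g(t,u)=\delta s^2t.$$

Hence Theorem 3 applies. Lemma 1(ii) gives $A_I(m)\le\min\{r,b(1-r)\}$. If $m=\pi$, then $y\le2\pi\le2t$ for every anchor $t$ of $A_I$, so $A_I(m)=0$.

Since $m\ge y/2$, we also have

$$B_I(m)=\delta r+(1-\delta)\min\{r,(\pi-m)^+\}.$$

This is at most $r$, and equals $\delta r$ when $m=\pi$. Finally, $(\pi-m)^+\le1/2-r$ and $\delta\le1/3$, so

$$B_I(m)\le\frac r3+\frac23\left(\frac12-r\right)=\frac{1-r}3\le b(1-r).\qquad∎$$

We can now **match the lower bound for every admissible pair**.

**Theorem 6.** *For every $n\ge2$ and every admissible $(\delta,a)$, the best robustness of a $(\delta,a)$-mechanism for the minimum utility is $1/(1-\max\{1/4,\Phi(a,\varepsilon)\})$.*

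*Proof.* The lower bound is Theorem 2. For the upper bound there are three cases.

In the first case, $\varepsilon=0$. LrmP has $e\le ar\le a(1-r)$, and $\Phi(a,0)=a$.

In the second case, $0<3\varepsilon\le a$. If $\delta\ge1/2$, we use Theorem 4. Otherwise consider the pairs

$$(\delta_\lambda,a_\lambda)=\bigl(1-\lambda(1-\delta),\ \lambda a\bigr),$$

for which $\delta_\lambda+a_\lambda-1=\lambda\varepsilon$. At $\lambda_1=1/(2-2\delta)<1$, we have $\delta_{\lambda_1}=1/2$, so Theorem 4 applies. Here $\Phi(\lambda_1a,\lambda_1\varepsilon)\ge\lambda_1(a-\varepsilon)/2=1/4$. At $\lambda_2=1/a\ge1$, the pair is $(\varepsilon/a,1)$, so Theorem 5 applies. By homogeneity, these two mechanisms have $e\le\lambda_i\Phi(a,\varepsilon)(1-r)$. We mix them so that the mean of $\lambda$ is 1. All three error bounds are affine in $\lambda$, so the mixture is as required.

In the third case, $3\varepsilon>a$, and $\Phi(a,\varepsilon)=(1-\delta)/2$. If $\delta\le3/5$, we reduce $a$ to $3(1-\delta)/2$. This leaves $\Phi$ unchanged and leads to the second case. If $\delta>3/5$, we use Theorem 4 for the pair $(3/5,3/5)$, which gives $e\le(1-r)/4$. ∎

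The same construction settles the trade-off **without predictions**.

**Theorem 7.** *For $1/2\le a\le1$, the best utility ratio of a strategy proof mechanism without predictions that has distance ratio at most $1+a$ is $1/(1-\max\{1/4,\Phi(a,2a-1)\})$. This equals 2 at distance ratio $3/2$. It equals $4/3$ iff $1+a\ge(9-2\sqrt2)/4$.*

*Proof.* Such a mechanism is an $(a,a)$-mechanism, so Theorem 2 gives the lower bound. Lrm attains it for $a=1/2$. For $a>1/2$, BentLrm attains it with both parameters equal to $\min\{a,3/5\}$.

By (1), $\Phi(a,2a-1)$ is strictly decreasing in $a$. At $a=(5-2\sqrt2)/4$, we have $\sqrt{3a-1}=(3-\sqrt2)/2$ and $\sqrt{2a-1}=(2-\sqrt2)/2$, so its value is $1/4$. ∎

## 7 Optimal consistency

The best consistency for utility depends only on the *robustness* for distance. To attain it, we move the horizon to the prediction.

**Theorem 8.** *For every $n\ge2$ and every admissible $(\delta,a)$, the best consistency of a $(\delta,a)$-mechanism for the minimum utility is $1/(1-\Phi(a,2a-1))$. If $\delta+a=1$, one mechanism attains both this consistency and the best utility robustness, $1/\delta$.*

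*Proof.* The lower bounds are Theorem 2. For the upper bound we may assume $\delta=1-a$, so that $q=2a-1=1-2\delta$. Any such mechanism has $e\le ar\le a(1-r)$, and so is $1/\delta$-robust for utility. Put $c=\Phi(a,q)\ge\delta/2$. For $a=1/2$, we use Lrm.

Suppose $1/2<a\le3/5$. If $\pi\notin[1/3,2/3]$, we run LrmP. A correct prediction then implies $r\le1/3$, so $e\le\delta r\le\delta(1-r)/2\le c(1-r)$.

If $\pi\in[1/3,2/3]$, we use the anchored construction with $\eta=q$ and $\omega=\pi$, which satisfy (6). We set every $\theta_t=\delta$, and bend $t$ iff $t<\pi/2$. Lemma 2 applies because $2\delta=1-q$.

For (P4), a straight or bent curve has value at most $C_t(1)\le\delta+q(1-\pi)$ at 1. A capped anchor has $w_t\ge\pi$, so its value at 1 is at most

$$(1+\delta)\frac{1-t}2+q(w_t-\pi)=\frac{3\delta(1-t)}2+q(1-\pi)\le\delta+q(1-\pi).$$

By reflection, $B_I(0)\le\delta+q\pi$. Thus $A_I(1)+B_I(0)\le2\delta+q=1$, and Theorem 3 applies.

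We again bound each curve at $m$. An anchor that is not bent satisfies (7). When $m=\pi$, it also satisfies $C_t(m)=\delta(\pi-t)\le\delta\pi/2\le cm$.

Now let $t$ be bent. If $m\ge\pi$, then $D_{t,y}(m)=D_{t,\pi}(m)\le0$ by Lemma 1(i), so the bounds in (7) hold for its curve. If $m\le\pi$, its value is $G_{t,y}(m)\le\min\{ar,cm\}$ by Lemma 1(ii). When $m=\pi$, both conclusions hold. Reflection and $m\le1-r$ complete this range of $a$.

Finally, suppose $a>3/5$, so that $c=\delta/2$. We run the mechanism for $(2/5,3/5)$, which has $c=1/5$, with probability $5\delta/2$. Otherwise we run MinMaxP. The error is always at most $(1-\delta)r$. When $m=\pi$, it is at most $\min\{\delta r,\delta(1-r)/2\}$. ∎

For $\delta\le2/5$, we thus keep three of the four guarantees of LrmP and improve its utility consistency from $1/(1-\delta)$ to $2/(2-\delta)$. This is the utility consistency of LrmtP, now obtained **with no loss in distance**.

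## 8 Conclusions

For one facility on an interval, no randomized strategy proof mechanism has optimal robustness for both the maximum distance and the minimum utility. When the distance robustness is at most 2, we have found the exact price of a distance guarantee in utility robustness and in utility consistency. Table 1 gives some cases.

| Distance consistency | Distance robustness | Range | Utility robustness in [Walsh, 2025] | Optimal utility robustness |
|---|---|---|---|---|
| $1$ | $2$ | | $\infty$ | $\infty$ |
| $1+\delta$ | $2-\delta$ | $0<\delta\le\frac12$ | $1/\delta$ | $1/\delta$ |
| $1+\delta$ | $2$ | $0<\delta\le\frac13$ | $1/\delta$ | $\frac12\bigl(1+\sqrt{1+1/\delta}\bigr)$ |
| $1+\delta$ | $2$ | $\frac13\le\delta\le\frac12$ | $1/\delta$ | $2/(1+\delta)$ |
| $3/2$ | $7/4$ | | $2$ | $4/3$ |
| $\frac{9-2\sqrt2}4$ | $\frac{9-2\sqrt2}4$ | | $2$ | $4/3$ |

*Table 1: Robustness for the minimum utility under a given guarantee for the maximum distance. The fourth column is the best value among the mechanisms listed by Walsh that meet the guarantee. The fifth is from Theorem 6.*

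Three questions remain open. First, when $\delta+a>1$, the two utility optima need not be attainable together. For example, $(\delta,a)=(1/2,1)$ allows $b=1/4$ and $c=0$ separately, while (3) with $\pi=1/3$ forces $b+c\ge1/2$. We have not determined the joint trade-off. Second, the lower bounds hold for distance robustness above 2, but we do not claim they are tight there. Third, the anchored construction may locate the facility outside $[x,y]$. We do not know whether all the optimal values can be attained by mechanisms that are Pareto efficient ex post.
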